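# On the size of linear programs that imply all rank inequalities with a small right-hand side

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank inequalities with a small right-hand side give strong bounds for the maximum stable set problem in experiments, but they are hard to separate. One can avoid separating them by using an extended formulation that implies them all. For right-hand side 1, that is, for clique inequalities, Yannakakis gave a linear formulation of size $2^{O(\log^2 n)}$ for every graph on $n$ vertices.

We study the cost of allowing right-hand sides up to $k$. Size $2^{O(k\log^2 n)}$ always suffices. Our main result is that, for all large $n$ and all $k$ up to a small power of $n$, some graphs require size $2^{\Omega(k\log^2 n/\log(k\log n))}$. This holds even if the inequalities may be violated by any fixed factor, and it needs no complexity assumption. For polylogarithmic $k$, the logarithm of the worst-case size is thus determined up to a factor $O(\log\log n)$. In particular, linear programs of size $n^{O(k+\log n)}$ do not suffice, although semidefinite programs of size $n^{O(k)}$ do.

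**Keywords:** Maximum stable set problem, Rank inequalities, Extended formulations, Nonnegative rank, Communication complexity

## 1 Introduction

Let $G=(V,E)$ be a graph on $n\ge2$ vertices. We write $\alpha(G)$ for its stability number and $STAB(G)$ for the convex hull of the incidence vectors of its stable sets. Every $U\subseteq V$ gives a *Rank Inequality* (RI) [Chv75]:
$$x(U):=\sum_{i\in U}x_i\le\alpha(G[U]).$$
For an integer $k\geq 1$, the RIs with right-hand side at most $k$ define
$$RSTAB_k(G)=\{x\in\mathbb R^V_+ : x(U)\le\alpha(G[U])\ \text{ whenever }\alpha(G[U])\le k\}.$$
For $k=1$, this is the clique relaxation $QSTAB(G)$.

Coniglio and Gualandi [CG14, CG22] proposed optimizing over $RSTAB_k(G)$ for increasing values of $k$. In their experiments, small values often beat Lovász's $\vartheta$ bound. The obstacle is the separation problem, which is $\mathcal{NP}$-hard and which they solve by integer programming.

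Hardness of separation does not rule out a small linear program that *implies* all these inequalities. Such a program may use additional variables, and it may cut off any point outside $STAB(G)$. For cliques, Yannakakis [Yan91] found one of quasi-polynomial size. We ask how the size must grow with $k$.

Let $\operatorname{xc}(P)$ be the smallest number of inequalities in a linear extended formulation of a polytope $P$. For $\rho\ge1$, define
$$\operatorname{xc}_{k,\rho}(n)=\max_{|V(G)|=n}\ \min\{\operatorname{xc}(P): STAB(G)\subseteq P\subseteq\rho\cdot RSTAB_k(G)\}.$$
The formulation may depend on $G$ in any way. Logarithms are in base 2.

**Theorem 1.1.**

1. *For all $n\ge2$ and $k\ge1$, we have $\operatorname{xc}_{k,1}(n)\le 2^{O(k\log^2n)}$.*
2. *For every $\rho\ge1$ there is $\gamma>0$ such that, for all sufficiently large $n$ and all $1\le k\le n^\gamma$,*
$$\log \operatorname{xc}_{k,\rho}(n)\ \ge\ \gamma\,\frac{k\log^2n}{\log(k\log n)}.$$

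The second part is our main contribution. Applying $O(k)$ rounds of lift-and-project to Yannakakis's formulation gives size $n^{O(k+\log n)}$, and one might hope that some formulation of this size implies the RIs in question. The theorem rules this out whenever $k/\log\log n\to\infty$ and $k=n^{o(1)}$. For $k=\lceil\log n\rceil$, for instance, the worst-case size is $2^{(\log n)^{3-o(1)}}$, while a semidefinite program of size $2^{O(\log^2n)}$ suffices.

Section 2 reviews earlier work, and Section 3 introduces our tools. Sections 4 and 5 prove the two parts of Theorem 1.1. Section 6 gives the comparison with semidefinite formulations, and Section 7 concludes.

## 2 Related work

The case $k=1$ is closely tied to the clique versus independent set problem in communication complexity. Göös [Göö15] proved the first superpolynomial lower bound on the size of formulations. Bounds of order $\log^2 n$, up to powers of $\log\log n$, followed for deterministic [GPW18], randomized [GJPW18] and co-nondeterministic communication [BBG⁺21]. The last of these carries over to the logarithm of the formulation size. By [Yan91], no argument about cliques alone can give a size bound beyond $2^{O(\log^2n)}$. We claim no improvement for bounded $k$.

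Strong lower bounds are also known for the whole stable set polytope [FMP⁺15, GJW18, Exp26] and for its approximations [BFPS19]. For inequalities with right-hand side $k$, the techniques developed for constraint satisfaction [CLRS16, KMR17] give bounds of the form $n^{\Omega(k)}$. To our knowledge, no earlier result exceeds $n^{O(k+\log n)}$.

Our upper bound follows Yannakakis's halving argument. Related deterministic protocols for problems with few witnesses appear in [KNSW94, GT03].

The lower bound uses three existing ideas.

- Section 5.1 passes from conjunctions to matrices along the lines of [GLM⁺16, KMR17]. It uses the partition procedure of [GPW20] and a conflict graph as in [FGL⁺96].
- Section 5.2 uses a variant of the pointer function of [GPW18], with hidden pointers as in [GJPW18].
- Section 5.3 uses the parity systems of Grigoriev and Schoenebeck [Gri01, Sch08].

We prove the versions of the first two that we need. The new step is the composition in Section 5.3, which makes the size bounds of $\Theta(k)$ clique instances multiply. A disjoint union of instances does not achieve this, since a sum of $k$ clique inequalities is implied by $k$ formulations placed side by side.

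## 3 Preliminaries: on slack matrices and conjunctions

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Lemma 3.1** [Yan91]. *Let $P\supseteq STAB(G)$ be a polytope satisfying the inequalities $x(U_u)\le\kappa$, and let the sets $S_v$ be stable. Then the matrix $(\kappa-|U_u\cap S_v|)_{u,v}$ has nonnegative rank at most $\operatorname{xc}(P)+1$.*

*Proof.* Fix a smallest extended formulation of $P$. By Farkas's lemma, on its feasible region $\kappa-x(U_u)$ is a nonnegative combination of the constant 1 and the slacks of its inequalities. Evaluate this identity at a fixed lift of the incidence vector of each $S_v$. □

Let $q$ be a prime. A *conjunction* on $\mathbb F_q^N$ prescribes the values of some variables, and its *width* is the number of these variables. We identify a conjunction with its indicator function. Two conjunctions *conflict* if they prescribe different values for the same variable. A family without conflicts can be satisfied simultaneously.

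A *signed measure* is a function $\mu:\mathbb F_q^N\to\mathbb R$. We write $\mu(f)=\sum_z\mu(z)f(z)$ and $\|\mu\|=\sum_z|\mu(z)|$. In particular, $\mu(1)$ is its total mass.

## 4 A linear formulation for rank inequalities with a bounded right-hand side

We prove a statement that also covers inequalities with nonbinary coefficients.

**Proposition 4.1.** *There is a polytope $P$ with $STAB(G)\subseteq P\subseteq[0,1]^V$ such that $x|_U\in STAB(G[U])$ for all $x\in P$ and all $U$ with $\alpha(G[U])\le k$. It has an extended formulation that can be written down in time $n^{O(k\log n)}$.*

*Proof.* We define $P(W)$ recursively for $W\subseteq V$, and prove the two properties for $G[W]$ by induction. Put $s=|W|$. If $s\le4k$, let $P(W)=STAB(G[W])$.

Otherwise, write $\Gamma(J)$ for the set of vertices with a neighbor in $J$. For $J\subseteq W$ with $|J|\le4k$, let $W_J$ consist of the vertices of $W\setminus\Gamma(J)$ that have at most $s/(4k)$ neighbors in $W\setminus\Gamma(J)$. For $I\subseteq W_J$ with $|I|\le k$, put
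$$W_{J,I}=W_J\cap(I\cup\Gamma(I)).$$
Then $|W_{J,I}|\le k+s/4\le s/2$. Define
$$P_J=\{x\in[0,1]^W : x|_{W\setminus W_J}=0,\ \ x|_{W_{J,I}}\in P(W_{J,I})\text{ for all }I\},\qquad P(W)=\operatorname{conv}\bigcup_JP_J .$$

Let $S\subseteq W$ be stable. Start with $J=\emptyset$. As long as some vertex of $S$ has more than $s/(4k)$ neighbors in $W\setminus\Gamma(J)$, add it to $J$. This stops after fewer than $4k$ steps. Since $S\cap\Gamma(J)=\emptyset$, we end with $S\subseteq W_J$. By induction, the incidence vector of $S$ belongs to $P_J$.

Next, let $x\in P_J$ and let $U\subseteq W$ satisfy $\alpha(G[U])\le k$. A maximal stable set $I$ of $G[U\cap W_J]$ has $|I|\le k$ and $U\cap W_J\subseteq W_{J,I}$. By induction, $x|_{U\cap W_J}\in STAB(G[U\cap W_J])$. As $x$ vanishes on the rest of $U$, we get $x|_U\in STAB(G[U])$. This property is preserved by convex combinations.

Finally, use Balas's formulation for the convex hull of a union [Bal98]. The size $t(s)$ needed for sets of at most $s$ vertices satisfies
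$$t(s)\le(s+1)^{4k}\bigl(2s+1+(s+1)^k\,t(s/2)\bigr),$$
and the base cases have size at most $2^{4k}$. The recursion has depth at most $\log n$, so both the size and the construction time are $n^{O(k\log n)}$. □

This proves the first part of Theorem 1.1. The same polytope nearly implies the other family studied in [CG14], the *rounded fractional rank inequalities* $x(U)\le\lfloor\alpha^*(U)\rfloor$, where $\alpha^*(U)=\max\{x(U):x\in QSTAB(G)\}$.

**Corollary 4.2.** *Every $x\in P$ satisfies $x(U)\le\frac{k+2}{k+1}\lfloor\alpha^*(U)\rfloor$ for all $U\subseteq V$.*

*Proof.* If $\alpha(G[U])\le k$, then $x(U)\le\alpha(G[U])\le\lfloor\alpha^*(U)\rfloor$. Otherwise $\lfloor\alpha^*(U)\rfloor\ge k+1$, and $x\in QSTAB(G)$ gives $x(U)<\lfloor\alpha^*(U)\rfloor+1$. □

## 5 A lower bound for all linear formulations

We fix $\rho$ throughout this section. Since $\operatorname{xc}_{k,\rho}(n)$ is nonincreasing in $\rho$, we may assume that $\rho$ is an integer. We look for a list of conjunctions of which few can hold at once, although many appear to hold under a signed measure that is nonnegative on all narrow conjunctions.

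**Definition.** Let $K\geq1$ be an integer and $\delta\in(0,1]$. A *$(K,\delta)$-instance* consists of a prime $q\le N$, a list $\mathcal T$ of conjunctions on $\mathbb F_q^N$, and a signed measure $\mu$. With $T=\sum_{\tau\in\mathcal T}\tau$, we require:

- **(I1)** $T(z)\le K$ for every $z$;
- **(I2)** $\mu(1)=1$, $\|\mu\|\le2^N$, and $\mu(C)\ge0$ for every conjunction $C$ of width at most $\delta N$;
- **(I3)** $\mu(T)\ge2\rho K$.

### 5.1 From instances to graphs

Let $M=N^{\lceil160/\delta\rceil}$. For $u\in[M]^N$ and $v\in\mathbb F_q^{N\times M}$, define
$$g(u,v)=(v_{1,u_1},\dots,v_{N,u_N}).$$
When $(u,v)$ is uniform, so is $g(u,v)$. For a set $R$ of pairs, put
$$F_R(z)=\Pr[(u,v)\in R\mid g(u,v)=z].$$
This function is additive over disjoint unions, and $0\le F_R\le q^N\Pr[R]$.

**Lemma 5.1.** *Suppose that $q\le N$, that $\mu$ satisfies (I2), and that $N$ is large enough in terms of $\delta$. Then $\mu(F_R)\ge-N^{-2N}$ for every rectangle $R=X\times Y$.*

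*Proof.* Let $d=\lfloor\delta N/2\rfloor\ge\delta N/4$. We show that $F_R$ is very close to a nonnegative combination of conjunctions of width at most $2d$.

*Step 1: partitioning the rectangle.* Repeat the following while the remaining part $X_0$ of $X$ has probability greater than $M^{-d/2}$. Choose a largest set $I\subseteq[N]$ for which some value $u_I^*$ satisfies
$$\Pr[u_I=u_I^*\mid X_0]\ge M^{-|I|/2}.$$
The empty set always qualifies. Remove the piece $X'=\{u\in X_0:u_I=u^*_I\}$.

Since $M^{-|I|}\ge\Pr[X']>M^{-(|I|+d)/2}$, we have $|I|<d$. By the choice of $I$, for every nonempty $S\subseteq[N]\setminus I$ and every $b\in[M]^S$,
$$\Pr[u_S=b\mid X']\le M^{-|S|/2}.\tag{1}$$

For each piece $X'$, partition $Y$ according to the values $(v_{i,u_i^*})_{i\in I}$. Discard the rectangles $X'\times Y'$ with $\Pr[Y']<M^{-d}$, together with the final remainder $X_0\times Y$. The discarded set has probability at most $q^NM^{-d}+M^{-d/2}$. Its contribution to $F_R$ is therefore at most $2q^{2N}M^{-d/2}$ at every point.

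*Step 2: Fourier coefficients.* Consider a retained rectangle $R'=X'\times Y'$. The coordinates of $g$ in $I$ are constant on $R'$. Let $C$ be the conjunction that prescribes these values. With $\omega$ a primitive $q$th root of unity, Fourier inversion gives
$$F_{R'}(z)=q^{|I|}\Pr[R']\;C(z)\sum_{a\in\mathbb F_q^{[N]\setminus I}}\operatorname{Re}\bigl(h_a\,\omega^{-a\cdot z}\bigr),\qquad h_a=\mathbb E[\omega^{a\cdot g}\mid R'].\tag{2}$$
Here $h_0=1$. Let $a$ have support $S$ of size $s\ge1$. Then $h_a=\mathbb E[\varphi(v)\mid Y']$, where
$$\varphi(v)=\sum_{b\in[M]^S}\Pr[u_S=b\mid X']\prod_{i\in S}\xi_{i,b_i},\qquad \xi_{i,j}=\omega^{a_iv_{i,j}}.$$

For uniform $v$, the variables $\xi_{i,j}$ are independent, with mean zero and modulus one. Let $p\ge2$, and let the functions $\varphi_j$ not depend on row $i$ of $v$. Symmetrization and Khintchine's inequality, followed by the triangle inequality in $L_{p/2}$, give
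$$\Bigl\|\sum_j\xi_{i,j}\varphi_j\Bigr\|_p\le2\sqrt p\,\Bigl\|\Bigl(\sum_j|\varphi_j|^2\Bigr)^{1/2}\Bigr\|_p\le2\sqrt p\,\Bigl(\sum_j\|\varphi_j\|_p^2\Bigr)^{1/2}.$$
Apply this once for each $i\in S$. By (1), the squares of the coefficients of $\varphi$ sum to at most $M^{-s/2}$. Hence $\|\varphi\|_p\le(2\sqrt p)^sM^{-s/4}$.

Take $p=d\log M$, so that $\Pr[Y']^{-1/p}\le2$. For large $N$ we have $4\sqrt p\le M^{1/8}$, and therefore
$$|h_a|\le\Pr[Y']^{-1/p}\|\varphi\|_p\le M^{-s/8}.\tag{3}$$

*Step 3: positivity.* By (3), $\sum_{a\ne0}|h_a|\le(1+qM^{-1/8})^N-1\le1$. The terms of the sum in (2) with support of size at most $d$ add up to
$$\Bigl(1-\sum_a|h_a|\Bigr)+\sum_a\bigl(|h_a|+\operatorname{Re}(h_a\omega^{-a\cdot z})\bigr),$$
where both sums run over the nonzero such $a$. Each bracket is a nonnegative function of at most $d$ variables. After multiplication by $C$, we obtain a nonnegative combination of conjunctions of width at most $2d\le\delta N$. By (I2), $\mu$ is nonnegative on it.

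By (3), the other terms contribute at most $q^N\Pr[R']M^{-d/8}$ in absolute value to $F_{R'}(z)$. Summing over $R'$ and including the discarded set, we find
$$\mu(F_R)\ge-\|\mu\|\cdot3q^{2N}M^{-d/8}\ge-3\cdot2^NN^{2N}N^{-5N}\ge-N^{-2N}.\qquad\square$$

**Proposition 5.2.** *Consider a $(K,\delta)$-instance whose conjunctions have width at most $\ell$, with $N$ large enough in terms of $\delta$. Then $\operatorname{xc}_{k,\rho}(n)\ge N^N$ for all $k\ge K$ and $n\ge|\mathcal T|M^\ell$.*

*Proof.* Create a vertex for each $\tau\in\mathcal T$ and each choice of an index $u_i\in[M]$ for every variable $z_i$ of $\tau$. The vertex represents the conjunction on $v$ obtained from $\tau$ by replacing $z_i$ with $v_{i,u_i}$. Join two vertices if their conjunctions conflict. Add isolated vertices to obtain a graph $G$ on $n$ vertices; these added vertices are not used below.

For $u\in[M]^N$, let $U_u$ consist of the vertices whose indices agree with $u$. Then $G[U_u]$ is the conflict graph of $\mathcal T$, so $\alpha(G[U_u])\le K$ by (I1). For each $v$, the vertices whose conjunctions are satisfied by $v$ form a stable set $S_v$. We have
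$$|U_u\cap S_v|=T(g(u,v)).$$

Let $STAB(G)\subseteq P\subseteq\rho\cdot RSTAB_k(G)$, and put $f=1-T/(\rho K)$. By Lemma 3.1, the matrix $f(g(u,v))$ is a sum of at most $\operatorname{xc}(P)+1$ nonnegative rank-one matrices.

Each summand has entries at most 1, so it can be written as $ab^{\mathsf T}$ with $a$ and $b$ taking values in $[0,1]$. Writing $a$ and $b$ as averages of their level sets expresses it as a convex combination of indicators of rectangles. Averaging over the pairs with $g(u,v)=z$ now gives
$$f=\sum_R\lambda_RF_R,\qquad\lambda_R\ge0,\qquad\sum_R\lambda_R\le\operatorname{xc}(P)+1.$$
By (I2) and (I3), $\mu(f)\le-1$. Lemma 5.1 then yields $\operatorname{xc}(P)+1\ge N^{2N}$. □

It remains to construct instances with about $Kw^2$ variables whose conjunctions have width $O(w)$.

### 5.2 A single block

Let $3\le L\le w$ be integers, and let $q$ be a prime with $2w\le q\le4w$. We regard $1,\dots,w$ as elements of $\mathbb F_q$.

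A *block* has $w$ *columns*. Each column consists of $w$ *flag* variables and $2w$ *data* variables, so a block has $3w^2$ variables. A flag equal to 1 is a *mark*.

Fix a $w\times2w$ Vandermonde matrix over $\mathbb F_q$ with distinct nodes. The *label* of a column is the product of this matrix with its data vector. Every $w\times w$ submatrix is invertible. Thus, if the data vector is uniform subject to a given label, any $w$ of its coordinates are jointly uniform.

Consider a column $j$ and a data vector whose label $p$ has $p_j\in\{0,1\}$ and $p_{j'}\in[w]$ for all $j'\ne j$. The associated *certificate* is the conjunction stating that:

- all flags of column $j$ are 0;
- column $j$ has this data vector;
- for every $j'\ne j$, flag number $p_{j'}$ of column $j'$ is a mark.

The *value* of the certificate is $p_j$. There are at most $wq^{2w}$ certificates, each of width less than $4w$.

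Any two certificates conflict. If they belong to the same column, their data differ. Otherwise, one requires a mark where the other requires a 0. Let $y_b$ be the sum of the certificates of value $b$, so that $y_0+y_1\le1$.

We use the following probability distributions on a block. In all of them, unmarked flags are 0.

- Under $A$, the columns are independent. Each has one mark in a uniform position and independent uniform data.
- $B_j$ is like $A$, except that column $j$ has a uniformly chosen set of $L$ marks.
- Under $Q_{j,b}$, the columns other than $j$ are drawn as in $A$. Column $j$ has no marks. Its label has $p_j=b$ and lists the positions of the marks in the other columns. Its data vector is uniform subject to this label.

Put $\beta=1-1/L$ and $\eta=3/L$. For $b\in\{0,1\}$, define
$$\theta_b=\frac1w\sum_{j=1}^w\Bigl(Q_{j,b}+\frac2LB_j\Bigr),\qquad\pi_b=\theta_b-\beta A.\tag{4}$$

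**Lemma 5.3.** *For $b,b'\in\{0,1\}$:*

1. *$\pi_b(1)=\eta$ and $\|\pi_b\|\le3$;*
2. *$A(y_{b'})=0$, while $\pi_b(y_{b'})$ is 1 if $b=b'$ and 0 otherwise;*
3. *$\pi_b(C)\ge0$ for every conjunction $C$ of width at most $w^2/(2L^2)$.*

*Proof.* The first claim follows from (4). Under $A$ and $B_j$, every column has a mark, so no certificate holds. Under $Q_{j,b}$, a certificate of value $b$ always holds. This gives the second claim.

For the third, we may assume $A(C)>0$. Then $C$ requires at most one mark in each column, and all other flags it mentions are required to be 0.

Call a column *light* if $C$ mentions at most $w/(2L)$ of its variables. At most $w/L$ columns are not light, so at least $\beta w$ are light. It therefore suffices to prove, for each light column $j$, that
$$Q_{j,b}(C)+\tfrac2LB_j(C)\ge A(C).$$

Suppose that $C$ requires no mark in column $j$. Under $Q_{j,b}$, its requirements on the flags of that column always hold. The data variables it mentions there are uniform, even conditionally on all other columns. Hence $Q_{j,b}(C)\ge A(C)$.

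Suppose instead that $C$ requires one mark and $r\le w/(2L)$ zero flags in column $j$. These requirements have probability $1/w$ under $A$. Under $B_j$, their probability is at least
$$\frac Lw\Bigl(1-r\,\frac{L-1}{w-1}\Bigr)\ge\frac Lw\Bigl(1-\frac{rL}{w}\Bigr)\ge\frac L{2w}.$$
All other factors agree, so $B_j(C)\ge\frac L2A(C)$. □

### 5.3 Composition of many blocks

We now let the values of $m$ blocks play the role of the variables of a parity system.

**Theorem 5.4** [Gri01, Sch08]. *There are an integer $\Delta$ and a constant $\delta_0\in(0,1)$ with the following property. For every large $m$, there is a system of $\Delta m$ equations modulo 2 in $m$ variables, each involving three variables, such that:*

1. *no assignment satisfies more than three quarters of the equations;*
2. *some linear functional $\tilde{\mathbb E}$ on the real functions on $\{0,1\}^m$ has $\tilde{\mathbb E}[1]=1$, takes value 1 on the indicator of each equation, and is nonnegative on squares of polynomials of degree at most $D=\lfloor\delta_0m\rfloor$.*

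For $J\subseteq[m]$ with $|J|\le D$ and $b\in\{0,1\}^J$, let $\sigma_J(b)$ be the value of $\tilde{\mathbb E}$ on the indicator of $b$. This indicator is its own square, so $\sigma_J$ is a probability distribution. These distributions have consistent marginals. Moreover, $\sigma_J$ satisfies with probability one every equation whose variables lie in $J$.

We first enlarge the gap. Choose $r$ with $(3/4)^r\le1/(16\rho)$, and put $h=3r$. A *test* is an $r$-tuple of equations, and it is passed when they all hold. It involves at most $h$ variables.

Draw $H=128\rho^2m$ tests independently and uniformly. By Hoeffding's inequality, a given assignment passes more than $H/(8\rho)$ of them with probability at most $e^{-m}$. We can therefore fix the tests so that every assignment passes at most
$$K=H/(8\rho)=16\rho m$$
of them.

Take $m$ blocks, so that $N=3mw^2$. For each test, with variable set $e$, consider all ways of choosing one certificate in each block $i\in e$ so that the values pass the test. Put the conjunction of each such choice in $\mathcal T$. At most one certificate holds in each block, so (I1) holds.

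Fix $L\geq 3$, depending only on $\rho$, such that
$$\eta=3/L\le\min\{1/(4h),\ \delta_0/16\}.$$
Let $m$ be large enough that $D\ge\max\{8h,\delta_0m/2\}$, and put $t=\lfloor D/(8h)\rfloor$. For integers $j,s\ge0$, define
$$\psi_j(s)=\begin{cases}\binom{D-s+j}{j}&\text{if }s\le D,\\[2pt]0&\text{if }s>D.\end{cases}$$
For $j\ge1$, Pascal's rule gives
$$\psi_j(s)-\psi_j(s+1)=\psi_{j-1}(s).\tag{5}$$
Write $\psi=\psi_t$. Our signed measure is
$$\mu=\frac1Z\sum_{|J|\le D}\psi(|J|)\ \mathbb E_{b\sim\sigma_J}\Bigl[\bigotimes_{i\in J}\pi_{b_i}\otimes\bigotimes_{i\notin J}A\Bigr],\qquad Z=\sum_{J\subseteq[m]}\psi(|J|)\,\eta^{|J|}.\tag{6}$$

The weight $\psi$ restricts the sum to sets on which $\sigma_J$ is defined. It also has nonnegative alternating differences up to order $t$. The next proof uses this to handle up to $t$ blocks in which Lemma 5.3 does not apply.

**Lemma 5.5.** *We have $\mu(C)\ge0$ for every conjunction $C$ of width at most $tw^2/(2L^2)$.*

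*Proof.* Let $C_i$ be the part of $C$ in block $i$. Let $\mathcal B$ be the set of blocks in which $C_i$ has width greater than $w^2/(2L^2)$. Then $|\mathcal B|\le t$.

Evaluate (6) on $C$. In every factor $\pi_{b_i}(C_i)$ with $i\in\mathcal B$, substitute $\theta_{b_i}(C_i)-\beta A(C_i)$ and expand. In each resulting term, let $J'$ be the set of indices at which $-\beta A(C_i)$ was chosen, and rename the summation set as the disjoint union $J\cup J'$.

The factors indexed by $J'$ do not depend on $b$. By consistency, the expectation over $\sigma_{J\cup J'}$ can be replaced with one over $\sigma_J$. Since $\psi$ vanishes above $D$, we obtain
$$Z\mu(C)=\sum_{|J|\le D}\Phi_J\sum_{J'\subseteq\mathcal B\setminus J}(-\beta)^{|J'|}\psi(|J|+|J'|),\tag{7}$$
where
$$\Phi_J=\mathbb E_{b\sim\sigma_J}\Bigl[\prod_{i\in J\setminus\mathcal B}\pi_{b_i}(C_i)\prod_{i\in J\cap\mathcal B}\theta_{b_i}(C_i)\Bigr]\prod_{i\notin J}A(C_i).$$
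The measures $\theta_b$ and $A$ are nonnegative. By Lemma 5.3, it follows that $\Phi_J\ge0$.

Let $\mathsf S$ be the shift operator, $(\mathsf S\psi)(s)=\psi(s+1)$, and let $c=|\mathcal B\setminus J|\le t$. The inner sum in (7) is $((1-\beta\mathsf S)^c\psi)(|J|)$. Writing $1-\beta\mathsf S=(1-\beta)+\beta(1-\mathsf S)$ and using (5), we see that it equals
$$\sum_{j=0}^c\binom cj(1-\beta)^{c-j}\beta^j\,\psi_{t-j}(|J|)\ \ge\ 0.\qquad\square$$

**Lemma 5.6.** *We have $\mu(1)=1$, $\|\mu\|\le4^m$, and $\mu(T)\ge H/4=2\rho K$.*

*Proof.* The first claim follows from $\pi_b(1)=\eta$. The function $\psi$ is nonincreasing and $Z\ge\psi(0)$, so $\|\mu\|\le\sum_J3^{|J|}=4^m$.

Consider a test with variable set $e$. Since $A(y_0)=A(y_1)=0$, only the sets $J\supseteq e$ in (6) contribute to its conjunctions. For such sets, $\sigma_J$ always passes the test. By Lemma 5.3, the contribution of the test to $\mu(T)$ is therefore
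$$\frac1Z\sum_{J\supseteq e}\psi(|J|)\,\eta^{|J|-|e|}=\mathbb E\left[\mathbf 1_{\{\mathbf J\cap e=\emptyset\}}\,\frac{\psi(|\mathbf J|+|e|)}{\psi(|\mathbf J|)}\right],\tag{8}$$
where $\mathbf J$ is a random set with $\Pr[\mathbf J=J]=\psi(|J|)\eta^{|J|}/Z$.

Adding an element to a set multiplies its probability by at most $\eta$. Hence $\Pr[i\in\mathbf J]\le\eta$ for every $i$. By the union bound and Markov's inequality,
$$\Pr[\mathbf J\cap e\ne\emptyset]\le h\eta\le\tfrac14,\qquad\Pr[|\mathbf J|>D/2]\le 2\eta m/D\le\tfrac14 .$$
For $s\le3D/4$, we have
$$\frac{\psi(s+1)}{\psi(s)}=\frac{D-s}{D-s+t}\ge1-\frac{4t}D\ge1-\frac1{2h}.$$
As $|e|\le h\le D/8$, the ratio in (8) is at least $1/2$ whenever $|\mathbf J|\le D/2$. Each of the $H$ tests thus contributes at least $1/4$. □

**Proposition 5.7.** *There are positive constants $\delta,m_0,w_0,c_0$, depending only on $\rho$, with the following property. If $w\ge w_0$, and either $m=1$ or $m\ge m_0$, there is a $(K,\delta)$-instance with $N=3mw^2$ and at most $N^{c_0w}$ conjunctions, each of width at most $c_0w$. Here $K=1$ if $m=1$, and $K=16\rho m$ otherwise.*

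*Proof.* For $m\ge m_0$, use the construction above. Since $t\ge\delta_0m/(32h)$, Lemmas 5.5 and 5.6 give (I2) and (I3) with $\delta=\delta_0/(192hL^2)$. There are at most $H(wq^{2w})^h$ conjunctions, each of width at most $4hw$, and $q\le4w\le N$.

For $m=1$, take all certificates of one block, with $L=6\rho$ and $\mu=\pi_0/\eta$. Lemma 5.3 gives $\mu(1)=1$, $\|\mu\|\le L\le 2^N$ and $\mu(T)=2\rho$. It also gives nonnegativity up to width $N/(6L^2)$. Take the smaller of the two values of $\delta$. □

### 5.4 Proof of the lower bound

We now prove the second part of Theorem 1.1. All constants depend only on $\rho$. For the instances of Proposition 5.7, Proposition 5.2 requires at most $N^{c_1w}$ vertices, for some $c_1\ge1$.

Given $n$ and $k$, put
$$\Lambda=\log(k\log n),\qquad w=\Bigl\lfloor\frac{\log n}{3c_1\Lambda}\Bigr\rfloor .$$
Let $m=\lfloor k/(16\rho)\rfloor$ if this is at least $m_0$, and let $m=1$ otherwise. In both cases $K\le k$, $m\le k$ and $m=\Omega(k)$.

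If $k\le n^\gamma$ and $n$ is large, then $\Lambda\le2\gamma\log n$. For small enough $\gamma$, it follows that $w\ge w_0$ and $w\ge\log n/(6c_1\Lambda)$. Also $N\le3k\log^2n\le2^{3\Lambda}$, so $N^{c_1w}\le n$.

In the other direction, for some $c_2>0$,
$$N\ \ge\ c_2\,\frac{k\log^2n}{\Lambda^2}\ \ge\ c_2\,\frac{2^\Lambda}{\Lambda^2}\ \ge\ 2^{\Lambda/2}.$$
The last step holds for large $n$ because $\Lambda\ge\log\log n$. In particular, $N$ is large enough for Proposition 5.2, which gives
$$\log\operatorname{xc}_{k,\rho}(n)\ \ge\ N\log N\ \ge\ \frac{c_2}2\cdot\frac{k\log^2n}{\Lambda}.$$
Decreasing $\gamma$ if necessary completes the proof. □

## 6 Comparison with semidefinite formulations

For semidefinite formulations, size means the order of the matrix variable. The answer for fixed $k$ follows from known results.

**Proposition 6.1.** *For every $G$ and $k$, some convex set between $STAB(G)$ and $RSTAB_k(G)$ has a semidefinite formulation of size $n^{O(k)}$. For every fixed $k$ and all sufficiently large $n$, some graph on $n$ vertices requires size $n^{\Omega(k)}$. Both implied constants are absolute.*

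*Proof.* By [LS91], $k$ rounds of the operator $N_+$ imply every valid inequality whose support has stability number at most $k$. The resulting formulation has size $n^{O(k)}$.

For the lower bound, a dimension count handles $k$ below any absolute constant. Otherwise, apply Theorem 5.4 with $m=\lfloor k/\Delta\rfloor$. Let $f(z)$ be $\frac34\Delta m$ minus the number of equations satisfied by $z$. Then $f\ge0$ and $\tilde{\mathbb E}[f]<0$. Thus $f$ is not a sum of squares of polynomials of degree at most $D$.

For any such $f$, Lee, Raghavendra and Steurer [LRS15] show that the matrix $(f(v_I))$, indexed by the $m$-subsets $I\subseteq[N]$ and by $v\in\{0,1\}^N$, has positive semidefinite rank $\Omega_f((N/\log N)^{D/2})$.

Create a vertex for each equation, each triple of coordinates in $[N]$, and each assignment to the triple with the parity that the equation requires. Join conflicting assignments. This graph has $O(kN^3)$ vertices. Each $I$ selects a copy $U_I$ of the system, with stability number at most $\frac34\Delta m\le k$. Each $v$ selects a stable set $S_v$, and $f(v_I)=\frac34\Delta m-|U_I\cap S_v|$.

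The semidefinite version of Lemma 3.1 [FGP⁺15] bounds the positive semidefinite rank of this matrix by the formulation size plus one. Since $D=\Omega(k)$, the claim follows after padding with isolated vertices. □

## 7 Concluding remarks

We have shown that, for polylogarithmic $k$, linear programs implying all rank inequalities with right-hand side at most $k$ have worst-case size $2^{k(\log n)^{2-o(1)}}$. This remains true if the inequalities may be violated by a constant factor. In this range, semidefinite programming saves a factor $(\log n)^{1-o(1)}$ in the exponent.

The exponents in Theorem 1.1 still differ by a factor $O(\log(k\log n))$, which leaves two questions open. For fixed $k$, we do not know whether the coefficient of $\log^2n$ must grow with $k$. When $k$ is a small power of $n$, we do not know where the exponent lies between $k\log n$ and $k\log^2n$.
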